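# On multipoint root-solvers with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the $R$-order of an iterative method for a simple zero of a scalar function depends on the number $N$ of evaluations per iteration and the number $m$ of reals passed from one iteration to the next. For $N\ge1$ and $m\ge3$ we construct a derivative free family with rational, periodically repeated rules. For sufficiently smooth functions its local $R$-order is at least
$$r(N,m)=2^N\bigl(1-2^{-\lceil m/2\rceil}\bigr)^{1/q},\qquad q=\lfloor m/(2N)\rfloor+1 .$$
With just the storage needed to record one iteration, this exceeds the orders of the Džunić–Petković and Wang–Zhang families. Conversely, every method with semialgebraic rules that uses function values or Hermite data has $R$-order less than $r(N,m+10)$ on the class of analytic functions. For such methods the relative gap between the best order and $2^N$ is therefore $2^{-m/2}\min\{1,N/m\}$, up to absolute constant factors.

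*MSC:* 65H05

*Keywords:* Nonlinear equations; Multipoint methods; Methods with memory; Maximal order; Storage

## 1. Introduction

Multipoint methods for an equation $f(x)=0$ are judged by the order of convergence they obtain from a given number of evaluations. Kung and Traub [1] reached the order $2^n$ with $n+1$ evaluations and no memory. They conjectured that this is best possible, and the conjecture was recently proved by Colbrook [2].

Memory permits higher orders. With $n+1$ evaluations and one self-correcting parameter, Džunić and Petković [3, Theorem 4] obtained the $R$-orders $6$ for $n=2$, $11.35$ for $n=3$ and $23\cdot2^{n-4}$ for $n\ge4$. Two parameters give $7\cdot2^{n-2}$ [4]. Using $n+1$ parameters, Wang and Zhang [5] reached
$$\tfrac12\Bigl(2^{n+1}-1+\sqrt{2^{2n+2}+1}\Bigr)=2^{n+1}-\tfrac12+o(1).\tag{1}$$
This is the highest order known to us among methods built from the nodes and values of the current and previous iteration.

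Interpolation through more and more old nodes brings the order arbitrarily close to $2$ per evaluation [6–8]. Brent, Winograd and Wolfe [9] showed that this is the limit for function values, and Werschulz [10] proved the corresponding bound for multipoint Hermite information. Methods with memory should therefore be compared at equal cost in both evaluations and storage. Classical optimality results, such as [11,12], prescribe which old evaluations are available. Here we prescribe only how many real numbers may be kept, and leave their content free.

Write $N=n+1$, and let $r^*(N,m)$ be the supremum of the $R$-orders of methods that make $N$ evaluations per iteration and pass $m$ reals between iterations. The rules are assumed semialgebraic, and the data are function values or Hermite data. Our main result is
$$r(N,m)\le r^*(N,m)<r(N,m+10)\qquad(N\ge1,\ m\ge3),\tag{2}$$
with $r(N,m)$ as in the abstract. It has the following consequences.

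1. The current approximation and a record of the previous iteration occupy $2n+3$ numbers. With this storage one can attain $\sqrt{2^{2n+2}-2^n}=2^{n+1}-\frac14+o(1)$, which exceeds (1) for every $n$.
2. With one evaluation per step and $m$ stored numbers, the gap to order $2$ can be made smaller than that of the generalized secant method by a factor proportional to $m$.
3. No method of the class attains $2^N$, and the storage needed for a prescribed order is determined up to ten numbers.

We do not determine the exact value of $r^*(N,m)$.

Section 2 defines the class of methods. In Section 3 we modify the inverse interpolation of Kung and Traub, storing truncations of the interpolating polynomial and of its node polynomial in place of old nodes. Section 4 shows that the truncation costs no order and derives the lower bound in (2). The upper bound is proved in Section 5, and numerical values are compared in Section 6.

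## 2. Methods with bounded memory

Let $\alpha$ be a simple zero of a real function $f$. A method of the class $\mathcal M(N,m)$ begins iteration $k=0,1,\dots$ with a *state* $s_k\in\mathbb R^m$, whose first entry is the approximation $x_k$. It evaluates $f(x_k)$ and then makes $N-1$ further evaluations $f^{(\mu)}(z)$. Each node $z$ and order $\mu$ is computed from $s_k$ and the values already obtained in this iteration. Finally, $s_{k+1}$ is computed from $s_k$ and the $N$ values.

The workspace inside an iteration is not restricted. We impose two conditions.

* The rules are semialgebraic maps, possibly partially defined. They may depend on $k$, but come from a fixed finite list. Arithmetic operations, radicals and comparisons are thus allowed.
* The data are of Hermite type: $f^{(\mu)}(z)$ may be requested only if $z$ was the node of at least $\mu$ earlier evaluations. For derivative free methods this is no restriction.

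By convention, once a value $f(z)=0$ is found, all later nodes equal $z$.

A sequence $\{x_k\}$ has *$R$-order at least $r$* if, for each $\rho\in(1,r)$, we have $|x_k-\alpha|\le\exp(-\rho^k)$ for all large $k$; cf. [13]. A method has $R$-order at least $r$ if it is well defined and produces such a sequence for every $f$ analytic on an open interval about a simple zero $\alpha$, and every $x_0$ close enough to $\alpha$. The other entries of $s_0$ are fixed in advance. The number $r^*(N,m)$ is the supremum of these orders over $\mathcal M(N,m)$.

We number the nodes consecutively as $z_1,z_2,\dots$, so that $x_k=z_{kN+1}$. Throughout,
$$\varepsilon_t=z_t-\alpha,\qquad h=\lceil m/2\rceil .$$

**Remark 1.** Some condition on the rules is necessary. By interleaving digits, an unrestricted rule could pack any finite list of reals into one entry of the state.

## 3. A derivative free family with memory

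Fix $N\ge1$ and $m\ge3$, and put
$$q=\lfloor m/(2N)\rfloor+1,\qquad p=qN,\qquad D=p+h-1,\qquad y_t=f(z_t).$$
Since $p>m/2$, we have $p\ge h\ge2$. For a polynomial $P(u)$, let $[P]_d$ be the sum of its terms of degree at most $d$.

For each $\nu=0,1,\dots$ we form a *chain* of polynomial pairs $(P_{\nu,i},Q_{\nu,i})$, $0\le i\le D$. It starts from $P_{\nu,0}=0$, $Q_{\nu,0}=1$ and absorbs the nodes $z_{\nu p+1},\dots,z_{\nu p+D}$ one at a time. With $z=z_{\nu p+i}$ and $y=y_{\nu p+i}$, the recursion is
$$\begin{aligned}
P_{\nu,i}&=\bigl[P_{\nu,i-1}+c\,Q_{\nu,i-1}\bigr]_{D-i},\qquad c=\frac{z-P_{\nu,i-1}(y)}{Q_{\nu,i-1}(y)},\\
Q_{\nu,i}&=\bigl[(1-u/y)\,Q_{\nu,i-1}\bigr]_{D-i}.
\end{aligned}\tag{3}$$
Without the brackets, this is Newton's recursion for the inverse interpolating polynomial used in [1]. With them, the permitted degree falls by one at each step. Note that $Q_{\nu,i}$ is a truncation of $\prod_{l=1}^i(1-u/y_{\nu p+l})$, so $Q_{\nu,i}(0)=1$.

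*Truncated interpolation family.* Given $x_0$ and a constant $\gamma\ne0$, set
$$\begin{cases}
z_1=x_0,\qquad z_2=z_1+\gamma f(z_1),\\
z_{i+1}=P_{0,i}(0)&(2\le i\le D),\\
z_{\nu p+i+1}=P_{\nu,i}(0)&(\nu\ge1,\ h\le i\le D).
\end{cases}\tag{4}$$
Every node is defined exactly once. An iteration consists of $N$ consecutive evaluations.

Consecutive chains overlap, and the older one shrinks as fast as the newer one grows. To count the storage, write $kN=\nu p+i$ with $0\le i\le(q-1)N\le m/2$. After $kN$ evaluations, chain $\nu$ has at most $2i$ free coefficients, and the chains before $\nu-1$ are finished.

* If $i\le h-1$ and $\nu\ge1$, chain $\nu-1$ has degree at most $h-1-i$. It has $2(h-1-i)+1$ free coefficients, one of which is $x_k$. The total is at most $2h-1\le m$.
* If $i\le h-1$ and $\nu=0$, we keep chain $0$ and $x_k$, again at most $2h-1$ numbers.
* If $i=h$, then $m=2h$. Only chain $\nu$ is needed, and $x_k=P_{\nu,h}(0)$ is one of its coefficients.

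Thus (4) belongs to $\mathcal M(N,m)$. Its rules are rational, and for $k\ge q$ they depend only on $k\bmod q$.

For example, let $N=1$ and $m=3$. With $a=(z_2-z_1)/(y_2-y_1)$, the scheme reads
$$z_3=z_2-ay_2,\qquad z_4=z_3-\frac{ay_3}{1-y_3(1/y_1+1/y_2)},$$
and is then repeated with $z_3,z_4$ in place of $z_1,z_2$. The states alternate between the forms $(z_3,\,a,\,1/y_1+1/y_2)$ and $(z_4,\,z_3,\,1/y_3)$.

**Remark 2.** The dependence on $k$ hides no additional real parameter. For a finite set $E$ there is a semialgebraic injection $\mathbb R\times E\to\mathbb R$. The phase can therefore be kept in the second entry of the state, which makes (4) a stationary semialgebraic method with the same $m$.

## 4. $R$-order of convergence of the family

Let $f$ be of class $C^D$ near $\alpha$, and let $F$ be its local inverse on an interval $J=[-b,b]$ with $0<b\le1$. We first show that a truncated chain satisfies an error bound of the same form as exact interpolation. In the lemma we drop the index $\nu$ and number the nodes of the chain from $1$.

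**Lemma 1.** *For each $K\ge1$ there is a constant $C(K)$, depending also on $F$ and $D$, with the following property. Let $i\le D$, let $y_1,\dots,y_i\in J$ be nonzero, and let $z_l=F(y_l)$. If*
$$|y_l|\le K|y_1\cdots y_{l-1}|,\qquad |Q_{l-1}(y_l)|\ge1/K\qquad(1\le l\le i),\tag{5}$$
*then $|P_i(0)-\alpha|\le C(K)\,|y_1\cdots y_i|$.*

**Proof.** Here "bounded" means bounded in terms of $K$, $F$ and $D$. Put $E_l=\prod_{j\le l}(-y_j)$ and $\Omega_l=E_lQ_l$. Then $\Omega_l=[(u-y_l)\Omega_{l-1}]_{D-l}$, so $\Omega_l$ has bounded coefficients. We prove by induction that $P_l$ has bounded coefficients and that
$$F-P_l=\Omega_lG_l+u^{D-l+1}B_l\quad\text{on }J,\tag{6}$$
with $G_l$ bounded in $C^{D-l}(J)$ and $B_l$ bounded on $J$. For $l=0$ take $G_0=F$ and $B_0=0$.

For the step from $l-1$ to $l$, omit the subscript $l-1$ and write $y=y_l$, $d=D-l+1\ge1$. By (5), the number
$$\kappa=\frac{yB(y)}{E\,Q(y)}$$
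is bounded. Put $H(u)=G(u)+\kappa u^d$. Evaluating $F-P=\Omega G+u^{d+1}B$ at $y$ gives $c=E\,H(y)$. Hence $cQ=H(y)\Omega$ has bounded coefficients, and
$$F-(P+cQ)=(u-y)\Omega\cdot\frac{H(u)-H(y)}{u-y}+u^d(uB-\kappa\Omega).$$
Let $G_l$ be the divided difference in this formula. It equals $\int_0^1H'(y+s(u-y))\,ds$, so it is bounded in $C^{d-1}(J)$. Truncating $P+cQ$ and $(u-y)\Omega$ to degree $d-1$ removes multiples of $u^d$ with bounded coefficients, and these are absorbed in $u^dB_l$. This proves (6).

At $u=0$, relation (6) gives $\alpha-P_i(0)=E_iG_i(0)$. $\square$

We now verify (5) along (4), with constants independent of the chain. We may assume that no $y_t$ vanishes. For $l=1$, condition (5) is automatic. As $x_0\to\alpha$ we have $y_2/y_1\to1+\gamma f'(\alpha)\ne1$. Hence there is $K_1\ge2$ such that (5) holds with $K_1$ for $l=2$ in chain $0$, whenever $x_0$ is near $\alpha$. Define
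$$K_{i+1}=\max\Bigl\{K_i,\ C(K_i)\max_{F(J)}|f'|\Bigr\},\qquad K=K_{D+1}.$$
Choose $\eta\in(0,1/3)$ so small that $(1+\eta)^D\le3/2$ and that $F(J)$ contains all points within $\eta^2\max_{i\le D}C(K_i)$ of $\alpha$. Take $x_0$ so close to $\alpha$ that $z_1,z_2\in F(J)$ and $|y_1|,|y_2|\le\eta/K$.

We claim that every $z_t$ with $t\ge3$ is defined, lies in $F(J)$, and satisfies
$$|y_t|\le\eta\min_{l<t}|y_l|,\tag{7}$$
$$|y_t|\le K_{i+1}|y_{\nu p+1}\cdots y_{\nu p+i}|\qquad\text{whenever }t=\nu p+i+1,\ 1\le i\le D.\tag{8}$$

Assume this for the smaller indices. By (7) and the product form of $Q$, each denominator in (3) at a node $z_l$ with $3\le l<t$ differs from $1$ by at most $(1+\eta)^D-1\le1/2$. Together with (8), this shows that Lemma 1 applies with $K_i$ to the pair $(\nu,i)$ that defines $z_t$ in (4). Since $i\ge2$, we obtain $z_t\in F(J)$ and (8) for this pair. In particular $|y_t|\le K|y_{t-1}y_{t-2}|$, which gives (7).

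The only other possible pair for $t$ is $(\nu+1,i-p)$. Its product lacks $p$ factors, each of modulus at most $1/K$, so (8) holds for it with the constant $1$. The claim follows.

Put $v_t=-\log(K|y_t|)>1$. By (8),
$$v_{\nu p+i+1}\ge v_{\nu p+1}+\dots+v_{\nu p+i}\qquad(2\le i\le D).$$
With $A_\nu=v_{\nu p+1}+\dots+v_{\nu p+h}$, this gives
$$v_{\nu p+h+1+l}\ge2^lA_\nu\qquad(0\le l\le p-1).$$
Summation over $l=p-h,\dots,p-1$ yields
$$A_{\nu+1}\ge(2^p-2^{p-h})A_\nu=r(N,m)^qA_\nu .$$
If $\lfloor k/q\rfloor=\nu+1$, then $kN+1\ge\nu p+h+1$. Using (7), we get $v_{kN+1}\ge A_\nu\ge r(N,m)^{k-2q}$. Since $|x_k-\alpha|=O(|f(x_k)|)$, we have proved the following.

**Theorem 1.** *Let $N\ge1$, $m\ge3$, and let $f$ be of class $C^{qN+h-1}$ near its simple zero $\alpha$. For all $x_0$ close enough to $\alpha$, the method (4) is well defined and converges with $R$-order at least*
$$r(N,m)=2^N(1-2^{-h})^{1/q}.$$
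*It uses $N$ function values per iteration and passes at most $m$ numbers between iterations.*

**Remark 3.** For $m<2N$ we have $q=1$. The same order is then reached by ordinary inverse interpolation through the current nodes and the last $h-1$ old ones, and our contribution in this range is the upper bound. For $m\ge2N$, truncation allows the loss $1-2^{-h}$ to be incurred only once in $q$ iterations.

## 5. Upper bound of the $R$-order

Fix a method in $\mathcal M(N,m)$, where now $m\ge1$, and fix its initial state. Put
$$\delta=2^{-h-3}\le\tfrac1{16},\qquad w=\lceil(2h+1)/N\rceil,\qquad R=2^N(1-\delta/2)^{1/w}>1.$$

We work in the Banach algebra of real power series $f=\sum a_iz^i$ with $\|f\|=\sum|a_i|<\infty$, regarded as functions on $I=(-\frac12,\frac12)$. On $I$ we have $|f|,|f'|\le\|f\|$. Each $f$ in the ball
$$\mathcal U=\{f:\|f-z\|<1/4\}$$
satisfies $3/4<f'<5/4$ on $I$ and has exactly one zero $\alpha\in I$.

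For $\rho>R$ and $k_0\in\mathbb N$, let $Z$ be the set of $f\in\mathcal U$ for which the method is well defined, has all its nodes in $I$, and satisfies
$$|f(x_k)|\le\exp(-\rho^k)\qquad(k\ge k_0).\tag{9}$$
We shall prove that $Z$ is nowhere dense. Suppose, to the contrary, that it is dense in a ball of radius $\beta$ inside $\mathcal U$. We may take the centre to be a polynomial.

The idea of the proof is as follows. If the number of correct digits almost doubles at every evaluation near the end of an iteration, the state must control $h+1$ Taylor coefficients of $f$ and, independently, the positions of the last $h$ nodes. This requires $2h+1>m$ numbers.

As in [9], we perturb $f$ by multiples of the node polynomials
$$\omega_t(z)=(z-z_1)\cdots(z-z_t),\qquad\omega_0=1 .$$
By the Hermite condition and induction on the evaluations, adding a multiple of $\omega_t$ to $f$ changes neither the first $t$ values nor the nodes $z_1,\dots,z_{t+1}$.

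We also use these standard facts from real algebraic geometry [14,15].

* Projections and compositions preserve semialgebraicity.
* A dense semialgebraic subset of a cube has full measure in it.
* Outside a closed null set, a semialgebraic map is $C^1$ and has locally constant rank.
* A subset of $\mathbb R^v$ defined by a Boolean combination of sign conditions on $s\ge2$ polynomials of degree at most $d\ge2$ has at most $(sd)^{O(v)}$ connected components.

*Reduction to polynomials.*

Let $M$ be a large integer and $\mathcal P\cong\mathbb R^{M+1}$ the space of polynomials of degree at most $M$. We write
$$A\lesssim B\quad\text{if}\quad A\le e^{CM^2}B,$$
where $C$ depends only on the data fixed above. We write $A\asymp B$ if $A\lesssim B\lesssim A$. For instance, $\|\omega_t\|\le2^M\lesssim1$ for $t\le M$.

Let $\mathcal C\subset\mathcal P$ be the open cube with the same centre as the ball and half-side $\beta/(M+1)$. It is contained in the ball. Let $Z_M$ be the set of $f\in\mathcal C$ for which the first $M$ evaluations are defined, have nodes in $I$, and satisfy (9) for $kN<M$. This set is semialgebraic.

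It is also dense in $\mathcal C$. Given $g\in\mathcal C$, take $f\in Z$ near $g$, and let $H$ be the Hermite interpolant of $f-g$ at the first $M$ nodes of $f$, counted with multiplicity. Newton's formula gives $\|H\|\le C_M\|f-g\|$, with $C_M$ independent of the nodes. The functions $g+H$ and $f$ produce the same first $M$ evaluations, so $g+H\in Z_M$ when $f$ is close enough to $g$.

Consequently there is an open set $\mathcal O\subset Z_M$, of full measure in $\mathcal C$, with the following properties. The zero, the first $M$ nodes and values, and the states $s_k$ with $kN<M$ are $C^1$ functions of $f\in\mathcal O$. The orders $\mu$ are locally constant. Every map
$$f\mapsto(s_k,\ \text{the values numbered }kN+1,\dots,t),\qquad kN\le t<M,\tag{10}$$
has locally constant rank.

Let $d(\cdot)(X)$ denote the derivative at $f\in\mathcal O$ in the direction $X\in\mathcal P$. We record three properties.

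**(D1)** We have $d\alpha(X)=-X(\alpha)/f'(\alpha)$. Thus $dz_t(X)=0$ implies $d\varepsilon_t(X)=X(\alpha)/f'(\alpha)$.

**(D2)** If $\omega_t$ divides $X$, then $dz_l(X)=0$ for $l\le t+1$, and $ds_k(X)=0$ for $kN\le t$.

**(D3)** Let $T=kN\le t<M$, and suppose that none of $z_{T+1},\dots,z_t$ occurs among $z_1,\dots,z_T$. If $ds_k(X)=0$ and $\omega_t/\omega_T$ divides $X$, then $dz_{t+1}(X)=0$.

Only (D3) needs a proof, and we use induction on $t$. For $T<l\le t$, the derivative of the $l$-th value is $X^{(\mu)}(z_l)+f^{(\mu+1)}(z_l)\,dz_l(X)=0$. So $X$ lies in the kernel of the derivative of (10). By the constant rank theorem it is tangent to a fibre of (10), and $z_{t+1}$ is constant on that fibre.

**Lemma 2.** *For large $M$ there are a measurable set $\mathcal G\subset\mathcal O$ with $\operatorname{vol}\mathcal G\gtrsim1$ and integers $\ell_1,\dots,\ell_M\ge0$ such that, for $f\in\mathcal G$, $t\le M$ and $X\in\mathcal P$,*
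$$\ell_t=\lfloor-\log|\varepsilon_t|\rfloor,\qquad|d\varepsilon_t(X)|\lesssim|\varepsilon_t|\,\|X\|.\tag{11}$$
*The sums $L_t=\ell_1+\dots+\ell_t$ satisfy*
$$\ell_{t+1}\le L_t+O(M^2)\quad(0\le t<M),\qquad L_t\ge\rho^{t/N-1}-2\quad(k_0N<t\le M).\tag{12}$$

**Proof.** Take a line parallel to the $a_i$-axis and a number $y$. The set of points of $Z_M$ on this line at which $\varepsilon_t=y$ is the projection of a set in $O(M)$ variables, namely $a_i$, $\alpha$, and the nodes, orders, values and states. That set is described by $O(M^2)$ polynomials of degree $O(M)$. Hence the level set has at most $M^{O(M)}$ components. Each of its points in $\mathcal O$ with $\partial\varepsilon_t/\partial a_i\ne0$ is isolated, and so is a component.

Put $\tau=\exp(-3^M)$. Changing variables along the line, we get
$$\int_{\text{line}\,\cap\,\mathcal O}\frac{|\partial\varepsilon_t/\partial a_i|}{|\varepsilon_t|+\tau}\,da_i\le M^{O(M)}\int_{-1}^1\frac{dy}{|y|+\tau}\lesssim1 .$$
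Apply Fubini's theorem, sum over $i$ and $t$, and use Markov's inequality. On a subset of $\mathcal O$ with at least half its volume,
$$|d\varepsilon_t(X)|\lesssim(|\varepsilon_t|+\tau)\|X\|\qquad(t\le M,\ X\in\mathcal P).$$

Use this for $\varepsilon_{t+1}$ with $X=\omega_t$. By (D1) and (D2), there is a constant $C$ with
$$|\omega_t(\alpha)|\le e^{CM^2}(|\varepsilon_{t+1}|+\tau).$$
Put $C'=CM^2+1$ and suppose that $|\omega_t(\alpha)|\ge e^{-(2^t-1)C'}$, as is true for $t=0$. For large $M$ this implies $e^{-CM^2}|\omega_t(\alpha)|\ge2\tau$. Therefore
$$|\varepsilon_{t+1}|\ge\tau,\qquad|\varepsilon_{t+1}|\ge e^{-C'}|\omega_t(\alpha)|,$$
and the supposition holds for $t+1$. Both inequalities thus hold for all $t<M$. They give the derivative bound in (11) and the first part of (12).

The vector $(\lfloor-\log|\varepsilon_t|\rfloor)_{t\le M}$ takes at most $(3^M+1)^M\lesssim1$ values on our subset. Let $\mathcal G$ be a level set of this vector with the largest volume. Since $\operatorname{vol}\mathcal C\gtrsim1$, also $\operatorname{vol}\mathcal G\gtrsim1$. Finally, (9) gives $\ell_{kN+1}\ge\rho^k-2$ for $k\ge k_0$, which implies the second part of (12). $\square$

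The next lemma supplies two members of $\mathcal G$ with the same past and well separated coefficients.

**Lemma 3.** *Let $0<T=kN<M$. There are $f,\tilde f\in\mathcal G$ and $\sigma\in(0,1]$ with $\sigma\gtrsim1$ such that $\tilde f=f+\sigma\omega_T$. If $ds_k(X)=0$ at $f$, then at $\tilde f$ the derivative $ds_k$ vanishes on $X+\sigma\,d\omega_T(X)$, where*
$$d\omega_T(X)=-\sum_{t\le T}dz_t(X)\,\frac{\omega_T}{z-z_t}\tag{13}$$
*is computed at $f$.*

**Proof.** Define $\Psi_\sigma f=f+\sigma\omega_T$ for every $f\in\mathcal P$ whose first $T$ evaluations are defined, with $\omega_T$ formed from the nodes of $f$. These evaluations are unchanged by $\Psi_\sigma$. Hence $\Psi_\sigma\Psi_{\sigma'}=\Psi_{\sigma+\sigma'}$ and $s_k\circ\Psi_\sigma=s_k$. In particular, $\Psi_\sigma$ is injective.

On $\mathcal O$ the derivative of $\Psi_\sigma$ is $X\mapsto X+\sigma\,d\omega_T(X)$. By (D2) and (13), the operator $d\omega_T$ maps multiples of $\omega_l$ to multiples of $\omega_{l+1}$ for $l<T$, and it annihilates multiples of $\omega_T$. It is therefore nilpotent. So $\Psi_\sigma$ has Jacobian $1$, and $\operatorname{vol}\Psi_\sigma\mathcal G=\operatorname{vol}\mathcal G$.

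For $0\le\sigma\le1$ all these sets lie in one cube of volume $(4+2^{M+1})^{M+1}\lesssim1$. Hence, for a suitable integer $K\lesssim1$, two of the sets $\Psi_{i/K}\mathcal G$, $0\le i\le K$, intersect. This gives $f,\tilde f\in\mathcal G$ with $\tilde f=\Psi_\sigma f$ and $1/K\le\sigma\le1$. The last assertion follows by differentiating $s_k\circ\Psi_\sigma=s_k$ at $f$. $\square$

*The loss at the end of an iteration.*

**Lemma 4.** *Let $M$ be large and $\sqrt M\le T=kN\le M-h-1$. Then $\ell_{t+1}\le(1-\delta)L_t$ for some $t$ with $|t-T|\le h$.*

**Proof.** Suppose instead that
$$\ell_{t+1}>(1-\delta)L_t\qquad(T-h\le t\le T+h).\tag{14}$$
Put
$$L=L_T,\qquad\xi=e^{-L},\qquad\lambda_i=L_{T-i}/L,\qquad\omega=\omega_T,\qquad x=z_{T+1}.$$
By (12), $M^2/L\to0$ as $M\to\infty$, uniformly in $T$. An error $O(M^2/L)$ in an exponent of $\xi$ is absorbed by $\lesssim$. On the other hand, a nonnegative quantity that is $\lesssim\xi^a$ with fixed $a>0$ tends to zero.

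From (12) and (14) we have, for $1\le i\le h$,
$$L_{T+i}\le2^iL+O(M^2),\qquad\lambda_i\le\frac{\lambda_{i-1}}{2-\delta},\qquad2^{-i}-O(M^2/L)\le\lambda_i\le2^{-i}+\frac\delta2 .\tag{15}$$
The last inequality uses $(2-\delta)^{-i}\le2^{-i}(1+i\delta)$. We shall often use $2^{-i}\ge8\delta$ for $i\le h$. By (12), also
$$\ell_t\le L_t/2+O(M^2).\tag{16}$$

Thus $|\varepsilon_t|\gtrsim\xi^{1/2}$ for $t\le T$, whereas $|\varepsilon_l|\le\xi^{1-\delta}$ for $T<l\le T+h+1$. For such $t$ and $l$, the ratio $|z_l-z_t|/|\varepsilon_t|$ lies in $[\frac12,2]$. In particular $|\omega(z_l)|\asymp\xi$, and the condition on the nodes in (D3) holds.

Let $X^{[j]}$ denote the $j$-th Taylor coefficient of $X$ at $x$. For $j\le h$ we have $|X^{[j]}|\lesssim\|X\|$.

If $j\le h$ terms are deleted from the sum $L_t$, the remaining terms add up to at least $2^{-j}L_t-O(M^2)$. This follows by induction on $t$, using $L_t\le2L_{t-1}+O(M^2)$ at a deleted index and $L_t=L_{t-1}+\ell_t$ at any other. Now $\omega_t^{[j]}$ is a sum of at most $M^h$ products, each omitting $j$ of the factors $x-z_l$. Hence
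$$|\omega_t^{[j]}|\lesssim\exp(-2^{-j}L_t)\qquad(t\le T,\ j\le h).\tag{17}$$

*Step 1: directions that preserve the state have small Taylor coefficients.* Define
$$\Lambda_j(X)=X^{[j]}-\frac{X(x)}{\omega(x)}\,\omega^{[j]} .$$
We show that at every $f\in\mathcal G$, the conditions $ds_k(X)=0$ and $\|X\|\lesssim1$ imply
$$|X(x)/\omega(x)|\lesssim\xi^{-\delta},\qquad|\Lambda_j(X)|\lesssim\xi^{2^{1-j}-4\delta}\quad(1\le j\le h).\tag{18}$$

Let $\pi_i=\omega_{T+i}/\omega$. Starting from $X_0=X$, we construct polynomials $X_i=\pi_iY_i\in\mathcal P$, $0\le i\le h+1$, with
$$ds_k(X_i)=0,\qquad\|X_i\|\lesssim\xi^{-(2^i-1)\delta}.$$
Division by a factor $z-z_l$ at most doubles the norm, so $\|Y_i\|\lesssim\|X_i\|$.

Suppose $X_i$ is given, with $i\le h$. By (D3), (D1) and (11),
$$|X_i(\alpha)|\lesssim e^{-\ell_{T+i+1}}\|X_i\|.$$
Since $|\pi_i(\alpha)|\asymp e^{L-L_{T+i}}$, relations (14) and (15) give
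$$|Y_i(\alpha)|\lesssim e^{\delta L_{T+i}-L}\|X_i\|\lesssim\xi^{1-2^i\delta}\|X_i\| .$$
The same bound holds for $|Y_i(z_{T+i+1})|$, because $|\varepsilon_{T+i+1}|\le\xi^{1-\delta}$. Therefore
$$c_i:=\frac{Y_i(z_{T+i+1})}{\omega(z_{T+i+1})}\quad\text{satisfies}\quad|c_i|\lesssim\xi^{-(2^{i+1}-1)\delta}.$$
The polynomial $X_{i+1}=X_i-c_i\pi_i\omega$ is divisible by $\pi_{i+1}$, has the required norm, and satisfies $ds_k(X_{i+1})=0$ by (D2). This completes the construction. Since $c_0=X(x)/\omega(x)$, it also proves the first part of (18).

For $1\le j\le h$ we have $X=\sum_{i=0}^jc_i\pi_i\omega+\pi_{j+1}Y_{j+1}$. Moreover $\|\pi_i-(z-x)^i\|\lesssim\xi^{1-\delta}$ for $i\le h+1$. Taking the $j$-th Taylor coefficient and using (17), we find
$$|\Lambda_j(X)|\lesssim\sum_{i=1}^j|c_i\,\omega^{[j-i]}|+\xi^{1-2^{j+1}\delta}\lesssim\sum_{i=1}^j\xi^{2^i(2^{-j}-2\delta)} .$$
The term $i=1$ is the largest, and (18) follows. From (17) and (18) we also obtain
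$$|X^{[j]}|\lesssim\xi^{3\delta}\qquad(0\le j\le h).\tag{19}$$

*Step 2: such directions hardly move the last $h$ nodes.* From now on, let $f$ and $\tilde f$ be as in Lemma 3. They have the same $\omega$ and $x$, and hence the same functionals $\Lambda_j$.

Let $ds_k(X)=0$ at $f$, with $\|X\|\lesssim1$. Since $x$ is an entry of $s_k$, we have $dx(X)=0$, and so
$$dz_t(X)=d\varepsilon_t(X)-d\varepsilon_{T+1}(X).\tag{20}$$
By (11), the numbers $\theta_t=dz_t(X)/(x-z_t)$, $t\le T$, satisfy $|\theta_t|\lesssim1$. In particular $\|d\omega(X)\|\lesssim1$. Apply (18) to $X$ at $f$ and to $X+\sigma\,d\omega(X)$ at $\tilde f$, and subtract. As $\sigma\gtrsim1$,
$$|\Lambda_j(d\omega(X))|\lesssim\xi^{2^{1-j}-4\delta}\qquad(1\le j\le h).$$

Expanding (13) about $x$ gives the identity
$$\Lambda_j(d\omega(X))=\sum_{S}\Bigl(\sum_{t\in S}\theta_t\Bigr)\prod_{t\le T,\ t\notin S}(x-z_t),$$
where $S$ runs over the $j$-element subsets of $\{1,\dots,T\}$. For $S=\{T-j+1,\dots,T\}$ the product has modulus $\asymp\xi^{\lambda_j}$.

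Every other $S$ arises from this one by exchanging one or more indices $t>T-j$ for indices $t'\le T-j$. Here $\ell_t\ge(1-\delta)L_{T-j}$ by (14), and $\ell_{t'}\le L_{T-j}/2+O(M^2)$ by (16). So each of the other products, of which there are at most $M^h$, has modulus $\lesssim\xi^{\lambda_j+(1/2-\delta)\lambda_j}$. Consequently
$$|\theta_{T-j+1}+\dots+\theta_T|\lesssim\xi^{2^{1-j}-4\delta-\lambda_j}+\xi^{(1/2-\delta)\lambda_j}\lesssim\xi^{3\delta}.$$
Indeed, by (15) both exponents are at least $\frac72\delta-O(M^2/L)$.

Taking differences in $j$, we get $|\theta_t|\lesssim\xi^{3\delta}$ for $T-h<t\le T$. Also $|d\varepsilon_{T+1}(X)/\varepsilon_t|\lesssim\xi^{1/2-\delta}$. Thus (20) yields
$$|d\varepsilon_t(X)/\varepsilon_t|\lesssim\xi^{3\delta}\qquad(T-h<t\le T).\tag{21}$$

*Step 3: counting dimensions.* Consider the directions
$$X=g+\sum_{l=1}^hb_l\,\omega_{T-l},\qquad\deg g\le h .$$
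They depend linearly on $2h+1>m$ parameters. We can therefore arrange that $ds_k(X)=0$ at $f$ and that $\max\{\|g\|,|b_1|,\dots,|b_h|\}=1$. Then $\|X\|\lesssim1$, so (19) and (21) apply. By (17) and (19),
$$\|g\|\lesssim\max_{j\le h}|g^{[j]}|\lesssim\xi^{3\delta}+\max_l|b_l|\,\xi^{8\delta\lambda_l}.\tag{22}$$
Hence $\|g\|<1$ for large $M$, and $\max_l|b_l|=1$. Let
$$\Gamma=\max_l|b_l|\,\xi^{4\delta\lambda_l},$$
and let the maximum be attained at $l=i$. Since $4\lambda_l\le3$ for $l\ge1$, we have $\Gamma\ge\xi^{3\delta}$. By (22), $\|g\|\lesssim\Gamma$.

Apply to $X$ the functional $\Phi(Y)=d\varepsilon_{T-i+1}(Y)/\varepsilon_{T-i+1}$. By (11), $|\Phi(Y)|\lesssim\|Y\|$, so $|\Phi(g)|\lesssim\Gamma$. By (21), $|\Phi(X)|\lesssim\Gamma$. For $l\le i$, properties (D1) and (D2) give
$$|\Phi(\omega_{T-l})|\asymp\exp(\ell_{T-i+1}-L_{T-l}).$$
We estimate the terms $b_l\Phi(\omega_{T-l})$ in three cases.

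* For $l<i$, relation (16) gives $|b_l\Phi(\omega_{T-l})|\lesssim|b_l|\,\xi^{\lambda_l/2}\le\Gamma$.
* For $l>i$, relation (15) gives $4\lambda_l\le\frac52\lambda_i$, so $|b_l\Phi(\omega_{T-l})|\lesssim|b_l|\le\Gamma\xi^{-5\delta\lambda_i/2}$.
* For $l=i$, relation (14) gives $|b_i\Phi(\omega_{T-i})|\gtrsim|b_i|\,\xi^{\delta\lambda_i}=\Gamma\xi^{-3\delta\lambda_i}$.

The term with $l=i$ equals $\Phi(X)-\Phi(g)$ minus the other terms. It follows that $\xi^{-3\delta\lambda_i}\lesssim\xi^{-5\delta\lambda_i/2}$, that is, $\lambda_iL=O(M^2)$. This contradicts (15) and $M^2/L\to0$. $\square$

*Accumulation of the losses.*

Apply Lemma 4 to all multiples $T$ of $wN$ in $[\sqrt M,\,M-h-1]$. The intervals $[T-h,T+h]$ are disjoint, since $wN\ge2h+1$. Thus
$$L_{t+1}\le2(1-\delta/2)L_t$$
for at least $M/(wN)-O(\sqrt M)$ indices $t$ with $\sqrt M-h\le t<M$.

For the other indices in this range, (12) gives $L_{t+1}\le2(1+1/M)L_t$ when $M$ is large. At the first index of the range, (12) gives $L_t\le e^{O(\sqrt M)}$. Altogether,
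$$\rho^{M/N-1}-2\le L_M\le e^{O(\sqrt M)}\,2^M(1-\delta/2)^{M/(wN)}=e^{O(\sqrt M)}R^{M/N}.$$
Since $\rho>R$, this is false for large $M$. Hence $Z$ is nowhere dense.

Every $f\in\mathcal U$ for which the sequence has $R$-order greater than $R$ belongs to one of the sets $Z$ with rational $\rho>R$ and $k_0\in\mathbb N$. These $f$ therefore form a meagre set. If the method itself had $R$-order greater than $R$, the meagre sets obtained from all rational $x_0$ would cover $\mathcal U$, contrary to Baire's theorem. We have established the following.

**Theorem 2.** *Let $N,m\ge1$, $h=\lceil m/2\rceil$ and $w=\lceil(2h+1)/N\rceil$. No method in $\mathcal M(N,m)$ has $R$-order greater than*
$$R=2^N(1-2^{-h-4})^{1/w}.$$
*More precisely, for each such method and each initial state, the functions $f\in\mathcal U$ for which the method is well defined on $I$ and converges with $R$-order greater than $R$ form a meagre subset of $\mathcal U$.*

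It remains to compare the two bounds. Replacing $m$ by $m+10$ in Theorem 1 replaces $h$ by $h+5$, and $q$ by an integer $q'$ with $2q'N>m+10\ge2h+1$. Hence $2q'\ge w$, and
$$(1-2^{-h-5})^{1/q'}>(1-2^{-h-4})^{1/(2q')}\ge(1-2^{-h-4})^{1/w}.$$
Furthermore, $a/j\le1-(1-a)^{1/j}\le4a/(3j)$ for $0\le a\le1/4$ and $j\ge1$. Both $q$ and $w$ are within absolute constant factors of $\max\{1,m/N\}$. Theorems 1 and 2 therefore combine into our main result.

**Theorem 3.** *For all $N\ge1$ and $m\ge3$, the supremum of the $R$-orders in $\mathcal M(N,m)$ satisfies*
$$r(N,m)\le r^*(N,m)<r(N,m+10)$$
*and*
$$\frac{2^{-h}}{16\,w}\le1-\frac{r^*(N,m)}{2^N}\le\frac{4\cdot2^{-h}}{3\,q}.$$
*In particular, $1-2^{-N}r^*(N,m)$ lies between two absolute positive constant multiples of $2^{-m/2}\min\{1,N/m\}$.*

## 6. Numerical comparison

The tables below contain values of the order formulae. They are not measurements from floating-point runs.

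For $N=n+1$ and $m=2n+3$, Theorem 1 gives the order $\sqrt{4^N-2^{N-1}}$. Squaring shows that this exceeds $2^N-\frac13$. The order (1) is less than $2^N-\frac12+2^{-N-2}$, which is less than $2^N-\frac13$. The improvement over (1) is thus strict for every $n$. The comparison is at equal storage: the coefficients in (3) may summarize more than one earlier iteration.

**Table 1.** $R$-orders with $n+1$ evaluations and at most $2n+3$ stored numbers.

| $n$ | [3, Theorem 4] | [4] | [5] | Family (4) | Upper bound (Theorem 2) |
|---|---|---|---|---|---|
| 2 | 6 | 7 | 7.531 | **7.746** | 7.990 |
| 3 | 11.352 | 14 | 15.516 | **15.748** | 15.990 |
| 4 | 23 | 28 | 31.508 | **31.749** | 31.990 |

For $N=1$, the number $m$ bounds everything that is kept between two evaluations. The generalized secant method through $h$ points [6,7] keeps $m=2h-1$ numbers. Its order $s$ is the positive root of $s^h=s^{h-1}+\dots+1$, so that $2-s=s^{-h}>2^{-h}$. With the same storage, family (4) has order at least $(2^h-1)^{1/h}$, whose distance from $2$ is at most $\frac{8}{3h}2^{-h}$.

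**Table 2.** $R$-orders with one evaluation per step.

| $m$ | 3 | 5 | 7 | 9 |
|---|---|---|---|---|
| Generalized secant method | 1.618 | 1.839 | 1.928 | 1.966 |
| Family (4) | **1.732** | **1.913** | **1.968** | **1.987** |

Storing truncated polynomials thus reduces the gap to order $2$ by a factor proportional to the storage. By Theorem 3, no method with semialgebraic rules and Hermite data can reduce it further by more than an absolute constant factor.
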